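# EXTREMAL MEASUREMENT OF SIGNALS OF A KNOWN CLASS BY A NETWORK WITH n POLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers the class of outputs of a time-invariant filter with square-integrable impulse response, observed on a finite interval. The inputs have limited energy and are either always present or switched on by a nondecreasing gate. The error measure is the worst $L_2$-error over the class. It is shown that, for every such class and every $n$, the Kolmogorov $n$-width is attained exactly by a space of exponential polynomials closed under differentiation. Thus the final state of a real, time-invariant network with at most $n$ poles, all in the closed left half-plane, is an optimal set of $n$ linear measurements. The poles depend on the class and on $n$.

Three further results concern scalar signals. If a stationary class with bounded frequency response is restricted by any family of weighted-energy constraints on the spectrum, such networks come arbitrarily close to, or below, $\sqrt{\pi/2}$ times the width. If the power gain of a stationary class lies above the squared width on $k$ bands, at most $k-1$ poles need be damped; for a unimodal gain the poles are identified. Finally, forbidding damping can increase the error by a factor of order $n^{1/6}$.

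## I. INTRODUCTION

A signal of a known class is to be reduced to $n$ numbers and later rebuilt from them. One would like the numbers to be as informative as possible, and one would like a simple device to produce them. Meier [1] regarded these aims as conflicting. Coordinates along the principal axes of the class are optimal but hard to measure, while convenient measurements lose accuracy. He therefore studied transformations from the convenient coordinates to approximations of the optimal ones.

We show that for a large family of classes there is no conflict. One of the convenient devices discussed in [1], the lumped network, is exactly optimal once its poles are properly placed.

**The Measurement Process:** Signals are observed on $I=(0,T)$. Call a finite-dimensional space $U$ of smooth functions on $I$ a *Kautz subspace* if it is closed under differentiation. An orthonormal basis $u=(u_1,\dots,u_m)^T$ of a real Kautz subspace satisfies $u'=-Zu$ for a real matrix $Z$. Hence $u(t)=e^{Z(T-t)}b$, and the network

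$$y'=Zy+bf,\qquad y(0)=0, \tag{1}$$

ends in the state $y_i(T)=(f,u_i)$. The reconstruction $\sum_i y_i(T)u_i$ is the orthogonal projection $P_Uf$.

The eigenvalues of $Z$ are the *poles* of $U$. In the scalar case $U$ is spanned, after complexification, by the functions $t^re^{-zt}$, where $z$ is a pole and $r$ is less than its multiplicity. We call $U$ *admissible* if all its poles satisfy $\operatorname{Re}z\le0$, and call a pole *damped* if $\operatorname{Re}z<0$. Networks of this kind go back to Kautz [2]. Young and Huggins [3] used them to represent electrocardiograms.

**Signal Classes:** In the manner of Root's channel model [4], we take the class to be the image of a ball under a Hilbert–Schmidt operator. A *filter class* is

$$C=\{Fx:\|x\|_{L_2(\mathbb R)}\le1\},\qquad (Fx)(t)=\int h(t-s)\,a(s)\,x(s)\,ds,\quad t\in I. \tag{2}$$

Here $h\in L_2(\mathbb R)$ is real, and may be matrix-valued if there are several channels. The scalar gate $a\ge0$ is bounded and nondecreasing. A causal channel started from rest is obtained by taking $a$ to be the unit step.

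When $a\equiv1$ we call the class *stationary*. Put $K=FF^*$ and $\hat g(\omega)=(2\pi)^{-1/2}\int g(t)e^{-i\omega t}dt$, with functions on $I$ extended by zero. A scalar stationary class then has

$$(Kg,g)=\int S(\omega)\,|\hat g(\omega)|^2d\omega, \tag{3}$$

where $S=2\pi|\hat h|^2$ is the *power gain*.

**Error Measures and Extremal Subspaces:** Following Kolmogorov [5], the deviation and the $n$-width are

$$\delta(C,U)=\sup_{f\in C}\|f-P_Uf\|,\qquad d_n(C)=\inf_{\dim U\le n}\delta(C,U).$$

A subspace attaining the infimum is *extremal*. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and $\psi_1,\psi_2,\dots$ its eigenfunctions. It is standard [6, Ch. IV] that

$$\delta^2(C,U)=\sup_{g\perp U,\ \|g\|\le1}(Kg,g),\qquad d_n^2(C)=\lambda_{n+1}. \tag{4}$$

No decoder working from $n$ linear measurements can improve on $d_n(C)$. Indeed, the measurements vanish on some pair $\pm f\in C$ of norm at least $d_n(C)$ in the span of $\psi_1,\dots,\psi_{n+1}$.

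The first $n$ eigenfunctions span an extremal subspace, and this is the usual solution for stationary classes [7]. It is seldom the only one, as Karlovitz [8] and Floater, Manni, Sande and Speleers [9] have shown. Extremal subspaces with a simple structure are known for special kernels. Melkman and Micchelli [10] obtained spline spaces under total positivity, a line continued by Floater and Sande [11]. Melkman [12] showed that interpolation at suitable points is optimal for the prolate spheroidal problem.

On a half-line, exponentials have established optimality properties. Wahlberg and Mäkilä [13] treat certain classes of analytic transfer functions. The theorem of Adamyan, Arov and Krein [14] covers Hankel operators, and Treil and Volberg [15] extend it to weighted settings. For general power gains on a finite interval, Avron et al. [16] obtain approximate results with undamped sinusoids. We know of no earlier result giving the exact width, with $n$ poles, for an arbitrary filter on a finite interval.

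## II. EXTREMAL NETWORKS AND ERROR BOUNDS

The freedom we shall use is visible in three dimensions [8, 9]. Let $\lambda_1>\lambda_2>\lambda_3$, and tilt the longest axis of the ellipsoid toward the shortest through an angle $\theta$. By (4), the tilted line remains extremal as long as $\lambda_1\sin^2\theta+\lambda_3\cos^2\theta\le\lambda_2$.

The first lemma says that this freedom is enough to make an extremal subspace invariant under a second operator, provided a sign condition holds. Inner products are linear in the first argument.

**Lemma 1:** *Let $K$ be a compact positive operator on a real or complex Hilbert space $H$. Let $\mathcal D$ be a dense subspace and $A:\mathcal D\to H$ a linear map with*

$$\operatorname{Re}(\varphi,A\varphi)\ge0\ge\operatorname{Re}(K\varphi,A\varphi),\qquad\varphi\in\mathcal D. \tag{5}$$

*Put $\lambda=\lambda_{n+1}$, and let $m\le n$ be the number of eigenvalues exceeding $\lambda$. Then there are independent vectors $u_1,\dots,u_m$, and a matrix $Z$ over the same field with spectrum in the closed left half-plane, such that*

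$$(u_i,A\varphi)=\sum_jZ_{ij}(u_j,\varphi),\qquad\varphi\in\mathcal D, \tag{6}$$

*and $(Kg,g)\le\lambda\|g\|^2$ whenever $g$ is orthogonal to all the $u_i$.*

This is a variant of Pontryagin's invariant subspace theorem, in the dissipative form due to Krein and Langer and to Azizov (see [17]). The idea of reaching singular values through invariant subspaces of an indefinite form is that of Treil and Volberg [15]. The Krein–Langer count of zeros of orthogonal functions for indefinite difference kernels [18] is also closely related. We give a direct proof in Appendix I, since our form is degenerate, $A$ is not maximal, and a real subspace is wanted.

Condition (5) holds for every filter class with $A=d/dt$. The reason is that delaying a test function within the window cannot decrease $(K\varphi,\varphi)$. This gives the principal result.

**Theorem 1: Exact Extremality:** *For every filter class (2) and every $n$, there is a real admissible Kautz subspace $U$ with $\dim U\le n$ and*

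$$\delta(C,U)=d_n(C).$$

Nothing is assumed about rationality, smoothness or total positivity of the filter. Measurement and reconstruction take place in the same subspace, so no coordinates have to be estimated.

Prior knowledge often consists of several constraints at once, and the class is then no longer an ellipsoid. Let $\mathcal R$ be any family of even measurable weights $\rho:\mathbb R\to[0,\infty]$ containing one weight $\rho_0$ with $1/\rho_0\in L_1\cap L_\infty$. The associated *spectral class* consists of the restrictions to $I$ of the real scalar $f\in L_2(\mathbb R)$ with

$$\int|\hat f|^2\rho\,d\omega\le1\qquad\text{for all }\rho\in\mathcal R, \tag{7}$$

where $0\cdot\infty=0$. Examples are simultaneous bounds on the energies of a signal and its derivatives, and masks $|\hat f|\le\mu$ with $\mu$ even, bounded and integrable.

**Theorem 2: Spectral Classes:** *For every spectral class $C$, every $n$ and every $\eta>0$, there is a real admissible Kautz subspace $U$ with $\dim U\le n$ and*

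$$\delta(C,U)\le\sqrt{\pi/2}\;d_n(C)+\eta .$$

The constant, about $1.25$, does not depend on the number of constraints. It arises from the Gaussian argument of the little Grothendieck theorem and of Nesterov's $\pi/2$ theorem [19].

We next locate the poles. Here it is convenient to allow complex signals and any nonzero integrable $S\ge0$ in (3), the class being the image of the unit ball under $K^{1/2}$.

Say that $S$ has *$k$ bands at level $\lambda$* if there are numbers $\alpha_1<\dots<\alpha_{2k}$ such that, almost everywhere, $S\ge\lambda$ on the intervals $(\alpha_{2j-1},\alpha_{2j})$ and $S\le\lambda$ off them. Say that $S$ is *unimodal* if it is nondecreasing up to some point and nonincreasing afterward.

**Theorem 3: Location of the Poles:**

*(a) If $S$ has $k$ bands at level $\lambda_{n+1}$, some admissible Kautz subspace attaining $d_n$ has at most $k-1$ damped poles, counted with multiplicity. It may be taken real if $S$ is even.*

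*(b) If $S$ is unimodal, all eigenvalues are simple, and $\hat\psi_{n+1}$ has exactly $n$ zeros $\omega_1,\dots,\omega_n$ in the interior of the interval $\{S>\lambda_{n+1}\}$. These zeros are simple. The span of the $e^{i\omega_jt}$ is the only Kautz subspace of dimension at most $n$ attaining $d_n$.*

Thus a bank of lossless resonators is optimal for a monotone lowpass filter. For a real filter with a single unimodal passband on the positive axis, at most one damped pole is needed. One might suspect that damping could always be omitted at little cost. This is false.

**Theorem 4: Necessity of Damping:** *For infinitely many $n$ there is a scalar stationary filter class $C$, with bounded and compactly supported power gain, such that*

$$\delta(C,U)\ge\frac{n^{1/6}}{80}\,d_n(C)>0$$

*for every real or complex Kautz subspace $U$ of dimension at most $n$ whose poles all lie on the imaginary axis.*

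Theorems 1–3 are proved in Appendix I, and Theorem 4 in Appendix II.

## III. APPLICATION

**The RC Filter:** Take $S=2/(1+\omega^2)$ and center the window as $(-\tau,\tau)$. The eigenvalues are $2/(1+\beta_k^2)$ with $0<\beta_1<\beta_2<\cdots$. For odd $k$ the eigenfunction is $\cos\beta_kt$, where $\beta_k\tan\beta_k\tau=1$. For even $k$ it is $\sin\beta_kt$, where $\beta_k\cot\beta_k\tau=-1$. The transforms are proportional, respectively, to

$$\frac{\omega\sin\omega\tau-\cos\omega\tau}{\omega^2-\beta_k^2}\qquad\text{and}\qquad\frac{\sin\omega\tau+\omega\cos\omega\tau}{\omega^2-\beta_k^2}.$$

With $\beta_0=0$, Theorem 3(b) gives the extremal subspace

$$\operatorname{span}\{\cos\beta_kt,\ \sin\beta_kt:\ k=n-1,\,n-3,\dots,\ k\ge0\}.$$

Measuring the first $n$ eigenfunction coordinates by a network (1) takes $2n$ poles. The same worst-case error is obtained here with $n$.

**Gated and Bandlimited Signals:** Let $B$ denote ideal bandlimiting, and consider the class $\{B(ax):\|x\|\le1\}$ in $L_2(\mathbb R)$. The gate $a\ge0$ is now any nonzero, square-integrable, unimodal function. A rectangular gate gives the class studied in [1].

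On bandlimited functions put $JG=aG$, so that $f=J^*x$. With time and frequency exchanged, $J^*J$ is the operator (3) for $S=a^2$. Theorem 3(b) supplies real instants $t_1,\dots,t_n$ such that $\|JG\|\le d_n\|G\|$ whenever all $G(t_j)=0$.

Let $k_j$ be the reproducing kernel at $t_j$. The samples $f(t_j)=(x,Jk_j)$ determine the projection $\tilde x$ of $x$ on the span of the $Jk_j$. The error $e=f-J^*\tilde x$ vanishes at every $t_j$, so

$$\|e\|^2=(x-\tilde x,Je)\le d_n\|e\|.$$

Hence $n$ ordinary time samples attain the width exactly. The reconstruction is Meier's Method 2, carried out in the span of the functions $B(a^2k_j)$. For the rectangular gate this is essentially Melkman's result [12].

**Differential Constraints:** Let $C=\{f:\|Lf\|_{L_2(I)}\le1\}$, where $L$ is a differential operator of order $r\ge1$ with real constant coefficients, and let $n\ge r$. Kolmogorov's original classes have $L=d^r/dt^r$.

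The class is the sum of $\ker L$ and a compact ellipsoid in $H=(\ker L)^\perp$, and $d_n(C)$ is the $(n-r)$-width of that ellipsoid. The space $\mathcal D=L^*C_c^\infty(I)$ is dense in $H$ and closed under differentiation. For $g=L^*\varphi$ we have $(Kg,g)=\|\varphi\|^2$, and hence $(Kg,g')=(\varphi,\varphi')=0$.

Lemma 1 with $A=d/dt$ therefore gives at most $n-r$ functions satisfying $L(u'+Zu)=0$. Together with $\ker L$ they span a Kautz subspace attaining $d_n(C)$. It need not be admissible, since $\ker L$ need not be.

## IV. CONCLUSIONS

For the outputs of a time-invariant filter observed on a finite interval, with a constant or nondecreasing input gate, a lumped network with $n$ poles is as accurate in the worst case as any $n$ linear measurements. For the spectral classes (7) it gives up at most a factor arbitrarily close to $\sqrt{\pi/2}$. In the scalar stationary case the number of damped poles needed is limited by the number of bands, but damping cannot in general be dispensed with.

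The results have limits. The poles change with $n$, and they may lie on the imaginary axis, so the network must be started from rest for each observation. We have not studied sensitivity to errors in the poles, nor whether the constant in Theorem 2 and the exponent in Theorem 4 are best possible. We also leave open whether $n$ poles always come within an absolute constant of the Karhunen–Loève error in mean square.

## Appendix I – Proofs of Theorems

**Proof of Lemma 1:** We may assume $m\ge1$. Write

$$[f,g]=((\lambda-K)f,g).$$

The largest dimension of a subspace on which this form is negative definite is $m$. By (5),

$$\operatorname{Re}[\varphi,A\varphi]\ge0,\qquad\varphi\in\mathcal D. \tag{8}$$

*Step 1: A compact set of extremal subspaces.* Approximate $\psi_1,\dots,\psi_m$ by elements of $\mathcal D$ and orthonormalize with respect to the form. This gives $e_1,\dots,e_m\in\mathcal D$ with $[e_i,e_j]=-\delta_{ij}$.

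Let $W=\{w:[w,e_j]=0\text{ for all }j\}$. Every $g\in H$ has a unique decomposition, depending continuously on $g$, of the form

$$g=\sum_jc_je_j+w,\quad w\in W,\qquad\text{and then}\qquad[g,g]=[w,w]-\sum_j|c_j|^2. \tag{9}$$

The form is nonnegative on $W$, since otherwise it would be negative definite in $m+1$ dimensions.

Let $\mathcal U$ be the set of $(u_1,\dots,u_m)\in H^m$ such that

$$(u_i,e_j)=-\delta_{ij},\qquad\sum_i|(u_i,w)|^2\le[w,w]\quad\text{for all }w\in W. \tag{10}$$

This set is weakly closed. It is bounded by (9), so it is weakly compact. Each of its members consists of independent vectors.

If $g$ is orthogonal to all the $u_i$, then $\bar c_i=(u_i,w)$, and (9) and (10) give $[g,g]\ge0$. It remains to find a member of $\mathcal U$ satisfying (6), with the stated restriction on $Z$.

*Step 2: Null vectors.* Suppose $\varphi_0\in\mathcal D$ and $K\varphi_0=\lambda\varphi_0$. Applying (8) to $\varphi+c\varphi_0$ gives

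$$\operatorname{Re}[\varphi,A\varphi]+\operatorname{Re}\big(\bar c\,[\varphi,A\varphi_0]\big)\ge0$$

for every scalar $c$. Therefore

$$[\varphi,A\varphi_0]=0=[\varphi,\varphi_0],\qquad\varphi\in\mathcal D. \tag{11}$$

*Step 3: Finitely many test functions.* This step uses the Lyapunov inertia argument (see [20]). Let $E\subset\mathcal D$ be a finite-dimensional subspace containing the $e_j$. Put $E_0=E\cap\ker(\lambda-K)$, and choose $W_1$ with $E\cap W=E_0\oplus W_1$.

If $w\in W$ and $[w,w]=0$, the Schwarz inequality on $W$ and (9) show that $(\lambda-K)w=0$. So the form is positive definite on $W_1$. It is therefore nondegenerate on

$$E_1=\operatorname{span}\{e_j\}\oplus W_1,$$

and $E=E_0\oplus E_1$.

For $\varepsilon>0$ define a linear map $M$ on $E_1$ by

$$[Mv,\varphi]=[v,A\varphi]+\varepsilon(v,\varphi),\qquad v,\varphi\in E_1 .$$

Along a nonzero solution of $dv/d\tau=Mv$, inequality (8) gives

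$$\frac{d}{d\tau}[v,v]=2\operatorname{Re}[Mv,v]\ge2\varepsilon\|v\|^2>0 .$$

There are thus no nonzero constant or periodic solutions, and $M$ has no eigenvalue on the imaginary axis.

Write $E_1=V_-\oplus V_+$, where $V_-$ and $V_+$ are the invariant subspaces belonging to the left and right half-planes. Solutions in $V_-$ tend to zero as $\tau\to+\infty$, so the form is negative definite on $V_-$. Letting $\tau\to-\infty$ shows that it is positive definite on $V_+$. Hence $\dim V_-\le m$ and $\dim V_+\le\dim W_1$, and both must be equalities.

Since $V_-\cap W_1=\{0\}$, the space $V_-$ has a basis $v_i=e_i+w_i$ with $w_i\in W_1$. Negativity gives

$$\Big[\sum_ic_iw_i,\ \sum_ic_iw_i\Big]\le\sum_i|c_i|^2 . \tag{12}$$

Write $Mv_i=\sum_jZ_{ij}v_j$. The spectrum of $Z$ lies in the left half-plane, and

$$Z_{ij}=-[v_i,Ae_j]-\varepsilon(v_i,e_j).$$

By (12) the $w_i$ stay bounded in the finite-dimensional space $W_1$ as $\varepsilon\to0$. Pass to a convergent subsequence. In the limit (12) persists, the spectrum of $Z$ lies in the closed left half-plane, and

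$$[v_i,A\varphi]=\sum_jZ_{ij}[v_j,\varphi]$$

for $\varphi\in E_1$. By (11) this holds for all $\varphi\in E$.

Put $u_i=(\lambda-K)v_i$. Then (6) holds on $E$, and $(u_i,e_j)=-\delta_{ij}$. For $w\in W$ we have $(u_i,w)=[w_i,w]$. By (12) and the Schwarz inequality,

$$\Big|\sum_ic_i(u_i,w)\Big|^2\le[w,w]\sum_i|c_i|^2$$

for all scalars $c_i$. This gives (10), so $(u_i)\in\mathcal U$.

*Step 4: All test functions.* For $u\in\mathcal U$ define $Z(u)_{ij}=-(u_i,Ae_j)$, a weakly continuous function of $u$. Let $\mathcal U_E$ consist of those $u\in\mathcal U$ for which $Z(u)$ has spectrum in the closed left half-plane and (6) holds on $E$ with $Z=Z(u)$.

Each $\mathcal U_E$ is weakly closed, and is nonempty by Step 3. Also $\mathcal U_{E+E'}\subset\mathcal U_E\cap\mathcal U_{E'}$. By compactness these sets have a common point. ∎

**Proof of Theorem 1:** Take $H$ to be the real space $L_2(I)$, vector-valued if there are several channels. Let $\mathcal D=C_c^\infty(I)$ and $A=d/dt$. Then $(\varphi,\varphi')=0$.

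Put $\chi(s)=\int h(t-s)^T\varphi(t)\,dt$, which is in $L_2(\mathbb R)$. For small $|\tau|$ the translate $\varphi_\tau=\varphi(\cdot-\tau)$ is in $\mathcal D$, and

$$(K\varphi_\tau,\varphi_\tau)=\|F^*\varphi_\tau\|^2=\int a(s+\tau)^2|\chi(s)|^2ds .$$

The right side is nondecreasing in $\tau$. The derivative of the left side at $\tau=0$ is $-2(K\varphi,\varphi')$. Thus (5) holds.

Equation (6) now says that $u'=-Zu$ in the sense of distributions, so $u(t)=e^{Z(T-t)}b$. The $u_i$ therefore span a real admissible Kautz subspace. It is extremal by (4) and the last assertion of Lemma 1. ∎

**Proof of Theorem 2:** We enclose $C$ in a stationary filter class of nearly the same width. Fix $d>d_n(C)$ and a subspace $V$ with $\dim V\le n$ and $\delta(C,V)<d$. Let $\Pi$ denote restriction to $I$ followed by orthogonal projection onto $V^\perp$.

*Reduction to finitely many constraints.* The set $B_0$ defined by the constraint for $\rho_0$ is the image of the unit ball under a filter of bounded power gain $1/\rho_0$. It is therefore weakly compact in $L_2(\mathbb R)$. Since $1/\rho_0$ is integrable, the restrictions of its members to $I$ form a compact set. So $\Pi$ is continuous on $B_0$ from the weak topology to the norm topology.

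Each constraint (7) defines a convex set, which is closed by Fatou's lemma and hence weakly closed. The weakly compact set $\{f\in B_0:\|\Pi f\|\ge d\}$ misses the intersection of these sets, so it misses a finite intersection. Thus there are $\rho_0,\dots,\rho_k\in\mathcal R$ such that, with $r_j(f)=\int|\hat f|^2\rho_j$,

$$r_0(f),\dots,r_k(f)\le1\quad\Longrightarrow\quad\|\Pi f\|\le d. \tag{13}$$

*An inequality for sums.* Let $\mathcal V$ be the space of real $f\in L_2(\mathbb R)$ with every $r_j(f)$ finite. We claim that for $f_1,\dots,f_N\in\mathcal V$,

$$e:=\sum_i\|\Pi f_i\|^2\le\frac\pi2\,d^2\max_j\sum_ir_j(f_i). \tag{14}$$

If the maximum is zero, all the $f_i$ vanish. Otherwise scale so that it equals one, and put $s=\sum_i|\hat f_i|^2$.

For real $g\in V^\perp$, define $f$ by $\hat f=\sqrt s\,\hat g/|\hat g|$, with $\hat f=0$ where $\hat g=0$. This $f$ is real and satisfies the hypothesis of (13). Hence

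$$\int\sqrt s\,|\hat g|=(f,g)=(\Pi f,g)\le d\,\|g\|. \tag{15}$$

Any centered Gaussian vector $\zeta$ in the plane satisfies

$$\mathbb E|\zeta|\ge\sqrt{2/\pi}\,\big(\mathbb E|\zeta|^2\big)^{1/2}.$$

To see this, write $|\zeta|^2=\mathbb E|\zeta|^2\,(\theta\gamma_1^2+(1-\theta)\gamma_2^2)$ with $0\le\theta\le1$ and $\gamma_1,\gamma_2$ standard normal, and use concavity of the square root.

Now let $g_i=\Pi f_i$, and let the $\gamma_i$ be independent standard normal variables. By (15),

$$e=\sum_i(f_i,g_i)\le\int\sqrt s\,\Big(\sum_i|\hat g_i|^2\Big)^{1/2}\le\sqrt{\tfrac\pi2}\;\mathbb E\int\sqrt s\,\Big|\sum_i\gamma_i\hat g_i\Big|\le\sqrt{\tfrac\pi2}\;d\;\mathbb E\Big\|\sum_i\gamma_ig_i\Big\|.$$

The last expectation is at most $\sqrt e$. This proves (14).

*The enclosing class.* Put $c=\pi d^2/2$. As the finite family $(f_i)$ varies, the vectors

$$\Big(c\sum_ir_j(f_i)-e\Big)_{j=0}^k$$

form a convex cone in $\mathbb R^{k+1}$. By (14) it misses the open negative orthant. Separation gives $t_j\ge0$ with $\sum t_j=1$ and

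$$\|\Pi f\|^2\le c\sum_jt_jr_j(f),\qquad f\in\mathcal V. \tag{16}$$

For $\varepsilon>0$ let $\rho=\sum_j(t_j+\varepsilon)\rho_j$. Then $1/\rho$ is even, bounded and integrable. The stationary filter class $C'$ with this power gain consists of the restrictions of the real $f$ with $\int|\hat f|^2\rho\le1$.

All such $f$ lie in $\mathcal V$, so (16) gives $d_n(C')\le\sqrt c$. Also $C\subset(1+(k+1)\varepsilon)^{1/2}C'$. Theorem 1 applied to $C'$ yields a subspace $U$ with

$$\delta(C,U)\le(1+(k+1)\varepsilon)^{1/2}\sqrt{\pi/2}\;d .$$

Choose first $d$ close to $d_n(C)$, and then $\varepsilon$ small. ∎

**Proof of Theorem 3:** Let $PW$ be the Paley–Wiener space of transforms of functions in $L_2(I)$. If a polynomial $p$ divides $G\in PW$ and $r$ is a polynomial with $\deg r\le\deg p$, then $Gr/p\in PW$.

Since $S$ is nonzero and the members of $PW$ are entire, $\lambda=\lambda_{n+1}$ is positive. On transforms, the form of Lemma 1 becomes

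$$[G_1,G_2]=\int(\lambda-S)\,G_1\overline{G_2}\,d\omega .$$

If $\Psi$ is the transform of any eigenfunction for $\lambda$, then $[G,\Psi]=0$ for all $G\in PW$.

To a pole $z$ associate the *node* $-i\bar z$. A function $g$ is orthogonal to a Kautz subspace exactly when $\hat g$ vanishes at its nodes, with multiplicity. Damped poles correspond to nodes in the open upper half-plane.

We have $\operatorname{Re}(K\varphi,\varphi')=\operatorname{Re}\int(-i\omega)S|\hat\varphi|^2=0$. So Lemma 1 supplies an admissible extremal Kautz subspace of dimension $m$, the number of eigenvalues exceeding $\lambda$. If $S$ is even, we use the complexification of the real subspace constructed in Theorem 1.

Any extremal subspace $U$ of dimension $m$ is orthogonal to every eigenfunction $\psi$ for $\lambda$ (compare [8]). Indeed, the span of $\psi_1,\dots,\psi_m,\psi$ contains a nonzero $g\perp U$, and $(Kg,g)\le\lambda\|g\|^2$ forces $g$ to be a multiple of $\psi$. Thus the nodes are zeros of $\Psi$.

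(a) We multiply by a polynomial that follows the sign of $\lambda-S$, a device used for Toeplitz matrices by Trench [21]. Put $\sigma(\omega)=\prod_{j=1}^{2k}(\omega-\alpha_j)$. Then $(\lambda-S)\sigma\ge0$. It is positive on a set of positive measure because $S$ is integrable.

Suppose $\Psi$ had $k$ zeros in one of the two open half-planes bounded by the real axis. Let $p$ be the monic polynomial with these zeros. It has no zero in common with its conjugate polynomial. Partial fractions give, on the real axis,

$$\sigma/|p|^2=1+2\operatorname{Re}(r/p),\qquad\deg r<k .$$

Then

$$0<\int(\lambda-S)\,\sigma\,|\Psi/p|^2=[\Psi,\Psi]+2\operatorname{Re}[\Psi r/p,\Psi]=0,$$

a contradiction. So each of these half-planes contains at most $k-1$ zeros of $\Psi$, and (a) follows.

(b) The set $\{S>\lambda\}$ is a bounded interval. It has positive length because $[\Psi,\Psi]=0$. Let $\alpha_1<\alpha_2$ be its endpoints.

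By the preceding argument with $k=1$, the transform of an eigenfunction for $\lambda$ has only real zeros. An eigenspace of dimension two or more would contain a nonzero function whose transform vanishes at $i$. So $\lambda$ is simple. This applies to every eigenvalue, whence $m=n$.

For a zero $x$ of $\Psi$ put $\Psi_x=\Psi/(\omega-x)$. Write $\sigma(\omega)=\sigma(x)+(\omega-x)l(\omega)$ with $l$ linear. Then

$$0<\int(\lambda-S)\,\sigma\,|\Psi_x|^2=\sigma(x)[\Psi_x,\Psi_x]+[l\Psi_x,\Psi]=\sigma(x)[\Psi_x,\Psi_x]. \tag{17}$$

Moreover, for $G\in PW$,

$$G(x)=0\quad\Longrightarrow\quad[G,\Psi_x]=[G/(\omega-x),\Psi]=0. \tag{18}$$

If $x$ were a multiple zero, taking $G=\Psi_x$ in (18) would contradict (17). So all zeros are simple.

Now let $U$ be any Kautz subspace of dimension at most $n$ attaining $d_n$. Since $\lambda_n>\lambda$, it has dimension $n$, and its nodes are $n$ distinct zeros of $\Psi$. The form is nonnegative on the space $\mathcal N$ of members of $PW$ vanishing at the nodes.

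If a zero $x\in(\alpha_1,\alpha_2)$ were not a node, then $\Psi_x$ would lie in $\mathcal N$. But $[\Psi_x,\Psi_x]<0$ by (17), a contradiction.

If a node $x$ were outside $(\alpha_1,\alpha_2)$, then $[\Psi_x,\Psi_x]>0$ by (17). By (18) the form would be nonnegative on $\mathcal N\oplus\mathbb C\Psi_x$, which has codimension $n-1$. This contradicts $\lambda_n>\lambda$.

The nodes are therefore exactly the zeros of $\Psi$ in $(\alpha_1,\alpha_2)$. ∎

## Appendix II – A Class That Requires Damping

The construction uses strong spectral lines to fix all but one of the nodes. The remaining node is then of little use wherever it is placed on the real axis.

**Proof of Theorem 4:** By a change of time origin and scale take $I=(-\pi,\pi)$. The functions

$$s_k(\omega)=\frac{\sin\pi\omega}{\pi(\omega-k)},\qquad k\in\mathbb Z,$$

form an orthonormal basis of $PW$, and $|G(\omega)|\le\|G\|$ for real $\omega$.

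Let $q>180$ be odd, and put $\ell=q^3$ and $N=\ell^2$. Define

$$\Lambda=\{k\in\mathbb Z:|k|\le N,\ \ell\nmid k\},\qquad n=|\Lambda|+1\le2q^6 .$$

Let $x_j=(j+\frac12)\ell$ for $-q^2\le j<q^2$. Then $|x_j|\le q^5\le N/2$ and $|\sin\pi x_j|=1$. For $G=\hat g$ and $\kappa>0$ put

$$\|G\|_*^2=\ell^2\sum_j|G(x_j)|^2,\qquad(K_\kappa g,g)=\|G\|_*^2+\kappa\sum_{k\in\Lambda}|G(k)|^2 .$$

This is (3) with an even line spectrum in place of $S$. The lines will be broadened at the end.

*The width is bounded.* Impose on $G=\sum c_ks_k$ the $n$ conditions

$$c_k=0\quad(k\in\Lambda),\qquad\sum_{|k|>N}c_k/k=0 .$$

Then $G$ vanishes on $\Lambda$, and

$$\pi\ell\,|G(x_j)|\le\Big|\sum_{|i|\le\ell}\frac{c_{i\ell}}{j+\frac12-i}\Big|+\ell\,\Big|\sum_{|k|>N}\frac{c_k\,x_j}{k(x_j-k)}\Big| .$$

By Hilbert's inequality, the squares of the first term sum over $j$ to at most $\pi^2\|G\|^2$. By the Schwarz inequality, the squares of the second sum to at most

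$$2q^2\cdot\ell^2\cdot4q^{10}\cdot\frac{2}{3N^3}\,\|G\|^2=\frac{16}3\|G\|^2\le\pi^2\|G\|^2 .$$

Thus $\|G\|_*\le2\|G\|$, and

$$\lambda_{n+1}(K_\kappa)\le4\qquad\text{for every }\kappa. \tag{19}$$

*One real node beyond $\Lambda$ is not enough.* We claim that for each real $\xi$ there is a $G\in PW$ such that

$$(\omega-\xi)\prod_{k\in\Lambda}(\omega-k)\ \text{ divides }G,\qquad\|G\|_*>\frac q{30}\|G\|. \tag{20}$$

Let $G_0=\ell^{-1}\sum_{2N<k\le3N}s_k$. Then $\|G_0\|=1$ and $|G_0(x_j)|\ge1/(4\pi\ell)$, so $\|G_0\|_*\ge q/9$. We take $G=G_0-\gamma s_y$, choosing an integer $y\notin\Lambda$ and a number $\gamma$ as follows.

If $|\xi|\le N$, let $y$ be a multiple of $\ell$ nearest to $\xi$, and put

$$\gamma=\frac{\xi-y}{\ell}\sum_{2N<k\le3N}\frac1{\xi-k},\qquad\text{so that }|\gamma|\le\tfrac12 .$$

For $\xi\ne y$ the function $G/\sin\pi\omega$ vanishes at $\xi$. In particular $G$ has a double zero there if $\xi\in\Lambda$. For $\xi=y$ we have $G=G_0$, which vanishes at $y$.

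If $|\xi|>N$, let $y$ be an integer nearest to $\xi$, and put $\gamma=G_0(\xi)/s_y(\xi)$. Then $|y|\ge N$ and $|\gamma|\le\pi/2$.

In both cases the required divisibility holds. Also $\|s_y\|_*\le1$. In the first case this follows from $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$, and in the second from $|x_j-y|\ge N/2$. Hence $\|G\|\le3$ and $\|G\|_*\ge q/9-2$. Since $q>180$, this gives (20).

*Strong lines force the nodes onto $\Lambda$.* We claim that for some $\kappa$, every Kautz subspace $U$ with at most $n$ nodes, all real, satisfies

$$\sup_{g\perp U,\ \|g\|\le1}(K_\kappa g,g)\ge(q/30)^2. \tag{21}$$

Suppose not, and choose violating subspaces along a sequence $\kappa\to\infty$. Pass to a subsequence on which the number of nodes is fixed and each node either converges or tends to infinity. Let $p_\kappa$ be the monic polynomial formed from the convergent nodes, and let $p$ be its limit.

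Take $g\in C_c^\infty(I)$ with $p$ dividing $\hat g$, and put

$$G_\kappa=\frac{\hat g}{p}\;p_\kappa\prod_j\Big(1-\frac{\omega}{\omega_{j,\kappa}}\Big),$$

the product being over the divergent nodes. Since $\hat g$ decreases rapidly, $G_\kappa$ lies in $PW$ and tends to $\hat g$ in norm, hence pointwise. It vanishes at all the nodes. The failure of (21) therefore gives, in the limit,

$$\hat g=0\ \text{ on }\Lambda,\qquad\|\hat g\|_*\le\frac q{30}\|\hat g\|. \tag{22}$$

A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So (22) holds for every member of $PW$ divisible by $p$.

Apply its first part to $p\hat\varphi$ with $\varphi\in C_c^\infty(I)$ arbitrary. This shows that $p$ vanishes on $\Lambda$. Since $p$ has real zeros and degree at most $|\Lambda|+1$, it divides the polynomial in (20) for some real $\xi$. Now (20) contradicts (22), and (21) is proved.

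*Broadening the lines.* Fix such a $\kappa$. Replace each spectral line by a narrow centered rectangle of the same area, all of the same width. As the width shrinks, the integral kernel converges uniformly on $I\times I$. We thus obtain an even, bounded, compactly supported power gain whose operator is within distance $1$ of $K_\kappa$.

For its class $C$, equations (4), (19) and (21) give

$$0<d_n^2(C)\le5,\qquad\delta^2(C,U)\ge\frac{q^2}{900}-1\ge\frac{q^2}{1000}.$$

Since $q\ge(n/2)^{1/6}$, the ratio $\delta(C,U)/d_n(C)$ is at least $n^{1/6}/80$. ∎
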